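\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{asp}{Assumption}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs{x}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bw}{\bs{w}}
\newcommand{\be}{\bs{e}}
\newcommand{\bb}{\bs{b}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bT}{\bs{T}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bE}{\bs{\mathcal{E}}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\bTh}{\bs{\Theta}}
\newcommand{\bth}{\bs{\theta}}
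\newcommand{\bxi}{\bs{\xi}}
\newcommand{\tsls}{\hat{\bs{\beta}}_{\textsf{2SLS}}}
\newcommand{\clip}{\textsf{clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Proof That Transformers Handle Endogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Balasubramanian and Lai showed that a looped transformer can run a two-stage gradient method in context, and thereby approximate the two-stage least squares (\textsf{2SLS}) estimator with error exponentially small in the depth. We give a short proof of this result. First, we derive convergence from one scalar inequality, used twice. Next, we read off the transformer from one identity for a pair of attention heads. The learning rates, initializations, architecture and depth bound are those of the original. So is the convergence rate, except when the two stages contract equally fast, where we show that the published rate is missing a factor $t$. We also give short proofs of the accompanying bounds on the mean squared error of \textsf{2SLS} and on the excess loss of the pretrained transformer.
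\end{abstract}

\section{Introduction}

Transformers can solve a linear regression problem presented in their prompt by running gradient descent (GD) across their layers \citep{oswald,bai}. When the regressors are correlated with the noise, least squares is inconsistent, and the usual remedy is instrumental variable (IV) regression. The main result of \citet{lbl}, henceforth LBL, is that a transformer can carry out this remedy too. It consists of a convergence theorem for a coupled GD iteration, an exact implementation of that iteration by attention, and the resulting depth bound (their Theorems 3.1 and 3.2 and Corollary 3.1).

The difficulty is that the second stage regresses on features which the first stage is still changing. LBL expand the error into products of time-dependent matrices, prove a lemma on infinite matrix products, and estimate three resulting terms. This leads us to ask:
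\begin{center}
\emph{Can the coupled iteration be analyzed without expanding it?}
\end{center}
It can, and our contributions are as follows. Theorems carry the same numbers as their counterparts in LBL.
\begin{itemize}[noitemsep,leftmargin=0.2in]
\item We prove convergence from the single inequality \eqref{eq:key}. A first use shows that the iterates are bounded, and a second gives the rate. The published rate $\cO(\Lambda^t)$ follows whenever the two contraction factors differ. When they are equal it is false in general, and we obtain the sharp replacement.
\item We obtain every attention layer from the fact that two ReLU heads compute a soft threshold. This gives the main result with exactly the architecture of LBL. It also shows that, from a zero start, one layer with four heads suffices for each GD step. The whole proof of the main result is in Appendices \ref{pf:gd}--\ref{pf:loop} and uses no outside theorem.
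\item We reprove the two statistical results of LBL. Markov's inequality replaces all matrix concentration in the error bound for \textsf{2SLS}. Using the first-stage fit as an instrument gives an excess loss bound with absolute constants. For the latter we assume the model properties that LBL use in their proof; Remark \ref{rmk:gauss} treats their clipped Gaussian prompts at the cost of an extra term.
\end{itemize}

\subsection{Related works}

\textbf{In-context Learning.} \citet{oswald} implemented GD with linear attention, and \citet{giannou} studied looped transformers. The ReLU architecture, the pairing of heads with opposite signs, and the masking of the query by a large offset come from \citet{bai}. Our block in Theorem \ref{thm:block} is essentially that of LBL, with a shorter verification. Our four-head variant updates fitted values instead of parameters, as in the functional GD of \citet{cheng}. \citet{wang} study a different question about endogeneity, namely the bias caused by hidden confounders and its removal using unconfounded examples.

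\textbf{Instrumental Variable Regression.} The closest later work we know is \citet{dp}, which analyzes a differentially private version of the same iteration. Its bound holds with high probability under a tighter step size condition, and retains a sampling term even without privacy noise, so it does not yield Theorem \ref{thm:gd}. \citet{xia} give finite-sample bounds for just-identified IV, whose leading term comes from the same variance computation as ours. Our excess loss proof rests on the classical fact that the generalized method of moments (GMM) is consistent for any positive definite weighting \citep{hansen}.

\textbf{Inexact Gradient Methods.} We treat the second stage as GD with geometrically decaying errors. This viewpoint is standard, as is the extra factor $t$ at equal rates \citep{schmidt}; \citet{ching} use inexact GD in a recent transformer construction. Our boundedness step is the discrete Gr\"onwall argument.

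\textit{Notation:}\quad We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\bs{A}^+$ for the pseudoinverse, and $\sigma_{\min}(\bs{A}):=\min_{\|\bs{v}\|=1}\|\bs{Av}\|$. The map $\clip_B$ is the projection onto the centered ball of radius $B$. Data matrices have one sample in each row, and $0^0:=1$.

\section{Instrumental Variable Regression}\label{sec:iv}

Let $y\in\R$ be a response, $\bx\in\R^p$ a regressor and $\bz\in\R^q$ an instrument, related by
\begin{align*}
y=\bbeta^\top\bx+\epsilon_1,\qquad \bx=\bTh^\top\bz+\bs{\epsilon}_2 .
\end{align*}
The two noise terms may be correlated. We stack $n$ independent samples into $\bZ,\bX,\bY,\bE_1,\bE_2$, and let $\bP$ be the orthogonal projection onto the column space of $\bZ$.

\begin{defn}[\textsf{2SLS} estimator]
If $\bZ$ and $\bP\bX$ have full column rank, let $\hat\bTh:=\bZ^+\bX$, so that $\bZ\hat\bTh=\bP\bX$, and let $\tsls:=(\bZ\hat\bTh)^+\bY$. Otherwise let $\tsls:=\bs{0}$.
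\end{defn}

\begin{asp}[Valid and bounded instrument]\label{asp:iv}
With $\bs{\Sigma}_z:=\E[\bz\bz^\top]$, the following hold.
\begin{itemize}[noitemsep]
\item[i.] Relevance: $\lambda:=\lambda_{\min}(\bs{\Sigma}_z)>0$ and $s:=\sigma_{\min}(\bTh)>0$.
\item[ii.] Exogeneity: $\E[\bz\epsilon_1]=\bs{0}$ and $\E[\bz\bs{\epsilon}_2^\top]=\bs{0}$.
\item[iii.] Bounds: $\|\bbeta\|\le B_\beta$, $\|\bz\|\le B_z$, $\|\bs{\epsilon}_2\|\le B_{\epsilon_2}$ and $\sigma_1^2:=\E[\epsilon_1^2]<\infty$.
\end{itemize}
\end{asp}

\begin{thm}[Error of \textsf{2SLS}]\label{thm:mse}
Let Assumption \ref{asp:iv} hold, and put $K:=\lambda/(6B_z^2)$ and $K_0:=\lambda s^2/(2B_{\epsilon_2}^2)$. If $n\ge qK/K_0^2$, then, with an absolute implied constant,
\begin{align*}
\E\|\clip_{B_\beta}(\tsls)-\bbeta\|^2\le\cO(r_n),\qquad
r_n:=\frac1n\left(\frac{qB_\beta^2}{K}+\frac{B_z^2\sigma_1^2}{\lambda^2s^2}\right).
\end{align*}
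\end{thm}

\begin{rmk}\label{rmk:mse}
LBL state the bound $\cO\big(\frac qn(B_\beta^2/K+C^2(n)\sigma_1^2)\big)$ under three conditions on $n$. One of them is $n\ge p^2(q+1)^2K/(qK_0^2)$, which implies ours. In their range of $n$, their constant satisfies $C(n)\ge\|\bTh\|B_z/(\lambda s^2)\ge B_z/(\lambda s)$. Theorem \ref{thm:mse} therefore implies their bound, and saves a factor $q$ in its second term.
\end{rmk}

The proof is in Appendix \ref{pf:mse}. This section's probabilistic assumptions play no role until Section \ref{sec:pre}.

\section{Transformers Compute \textsf{2SLS}}\label{sec:main}

\subsection{Transformer Architecture}

\begin{defn}[Attention layer]
A layer with heads $(\bs{Q}_m,\bs{K}_m,\bs{V}_m)_{m\le M}$, all in $\R^{D\times D}$, acts on the tokens $\bH=[\bh_1,\dots,\bh_{n+1}]$ by
\begin{align*}
\bh_i\ \mapsto\ \bh_i+\frac1{n+1}\sum_{m=1}^M\sum_{j=1}^{n+1}\sigma\big(\langle\bs{Q}_m\bh_i,\bs{K}_m\bh_j\rangle\big)\bs{V}_m\bh_j,
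\qquad\sigma(a):=\max\{a,0\}.
\end{align*}
\end{defn}

\begin{defn}[Transformer and looped transformer]
An attention-only transformer is a composition of attention layers. An $\bar L$-looped transformer applies one such composition $\bar L$ times.
\end{defn}

A prompt consists of $n$ labeled samples and a query $(\bz_{n+1},\bx_{n+1})$. We use the embedding of LBL:
\begin{align}\label{eq:token}
\bh_i=\big(\bz_i,\ \bx_i,\ \chi_iy_i,\ \bTh^{(t)}_{:,1},\dots,\bTh^{(t)}_{:,p},\ \bbeta^{(t)},\ \hat\bx_i^{(t)},\ 1,\ \chi_i\big)\in\R^D,
\qquad D=qp+3p+q+3.
\end{align}
Here $\chi_i=1$ for $i\le n$ and $\chi_{n+1}=0$. The entries $\bTh^{(t)}\in\R^{q\times p}$ and $\bbeta^{(t)},\hat\bx^{(t)}_i\in\R^p$ serve as working memory. The prediction is the $y$-coordinate of the last output token.

\subsection{Convergence of two-stage gradient descent}

Fix data for which $\bZ$ and $\bZ\hat\bTh$ have full column rank. The GD-\textsf{2SLS} iteration of LBL is
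\begin{subequations}\label{eq:gd}
\begin{align}
\bTh^{(t+1)}&=\bTh^{(t)}+\eta\bZ^\top(\bX-\bZ\bTh^{(t)}),\label{eq:gd1}\\
\bbeta^{(t+1)}&=\bbeta^{(t)}+\alpha(\bZ\bTh^{(t)})^\top(\bY-\bZ\bTh^{(t)}\bbeta^{(t)}).\label{eq:gd2}
\end{align}
\end{subequations}
Its contraction factors are
\begin{align}\label{eq:lambda}
\gamma:=\|\bI-\alpha\bX^\top\bP\bX\|,\qquad\kappa:=\|\bI-\eta\bZ^\top\bZ\|,\qquad\Lambda:=\max\{\gamma,\kappa\}.
\end{align}
Both matrices are symmetric, so these norms are also their spectral radii.

\begin{thm}[Convergence of GD-\textsf{2SLS}]\label{thm:gd}
Let $0<\alpha<2/\|\bZ\hat\bTh\|^2$ and $0<\eta<2/\|\bZ\|^2$, which is equivalent to $\Lambda<1$. For every initialization there is a constant $C$ such that, for all $t\ge0$,
\begin{align}\label{eq:rate}
\|\bbeta^{(t)}-\tsls\|\le\gamma^t\|\bbeta^{(0)}-\tsls\|+C\sum_{k=0}^{t-1}\gamma^{t-1-k}\kappa^k.
\end{align}
In particular, the error is $\cO(\Lambda^t)$ if $\gamma\ne\kappa$, and $\cO(t\Lambda^{t-1})$ in all cases.
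\end{thm}

The proof is in Appendix \ref{pf:gd}. As in LBL, the constants may depend on the data, the learning rates and the initialization.

\begin{rmk}[The factor $t$ is necessary]
LBL state the rate $\cO(\Lambda^t)$ without excluding $\gamma=\kappa$. Take $n=p=q=1$, $\bZ=\bX=\bY=1$ and $\alpha=\eta=\frac12$, and start from zero. Then $\gamma=\kappa=\frac12$, $\tsls=1$, and $\bTh^{(t)}$ equals $\theta_t:=1-2^{-t}$. The numbers $a_t:=2^t(\bbeta^{(t)}-1)$ satisfy $a_{t+1}=(2-\theta_t^2)a_t+\theta_t$, so
\begin{align*}
a_t=\Pi_t\Big(a_0+\sum_{k<t}\theta_k/\Pi_{k+1}\Big),\qquad\Pi_t:=\prod_{k<t}(2-\theta_k^2).
\end{align*}
Since $\Pi_t$ increases to a finite limit and $\theta_k\to1$, we get $a_t/t\to1$. The error is thus asymptotic to $t\Lambda^t$.
\end{rmk}

\subsection{Attention Implements GD-\textsf{2SLS}}

\begin{thm}[One step in one block]\label{thm:block}
For any $\alpha,\eta$ and $\tau\ge0$ there is a block of two attention layers, with $2p$ and $2(p+1)$ heads, that has the following property. It maps the tokens \eqref{eq:token} at time $t$ to the tokens at time $t+1$ given by \eqref{eq:gd} and $\hat\bx_i^{(t+1)}=\bTh^{(t)\top}\bz_i$, provided that
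\begin{align}\label{eq:tau}
\tau\ge\max\big\{\|\bx_{n+1}-\bTh^{(t)\top}\bz_{n+1}\|,\ |\bz_{n+1}^\top\bTh^{(t)}\bbeta^{(t)}|\big\}.
\end{align}
\end{thm}

Any given input satisfies \eqref{eq:tau} for large $\tau$; this threshold plays the role of the masking constants in the construction of LBL. Looping the block gives the main result.

\begin{coro}[Looped transformers compute \textsf{2SLS}]\label{coro:loop}
Take any input \eqref{eq:token} with $\|\bx_{n+1}\|\le B_x$, and learning rates with $\Lambda\in(0,1)$. There is a constant $C'\ge1$ such that the following holds for every $0<\varepsilon<1$. Loop the block of Theorem \ref{thm:block}, with $\tau$ large enough,
\begin{align*}
\bar L=\lceil2\log_\Lambda(\varepsilon/C')\rceil
\end{align*}
times, so that $\bar L=\cO(\log_\Lambda\varepsilon)$ as $\varepsilon\to0$. One further layer with two heads then gives a prediction with
\begin{align*}
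|\hat y_{n+1}-\tsls^\top\bx_{n+1}|\le B_x\varepsilon.
\end{align*}
If the working memory starts at zero, the block can be replaced by a single layer with four heads, in dimension $q+3p+3$.
\end{coro}

The proofs are in Appendices \ref{pf:block} and \ref{pf:loop}.

\subsection{Excess Loss after Pretraining}\label{sec:pre}

A prompt is now generated by drawing a task from a distribution $\pi$ and then drawing samples from that task.

\begin{asp}[Prompts]\label{asp:prompt}
Given the task, the $n$ labeled samples are i.i.d.\ and satisfy the hypotheses of Theorem \ref{thm:mse}. All $n+1$ samples satisfy $\|\bz_i\|\le B_z$, $\|\bx_i\|\le B_x$ and $|y_i|\le B_y$, where these bounds and $B_\beta$ do not depend on the task. The query is unconfounded: the mean of $y_{n+1}$, given the task and the prompt, is $\bbeta^\top\bx_{n+1}$.
\end{asp}

Embed the prompt as in \eqref{eq:token}, with zero working memory. Let $\bs{\vartheta}$ be the class of attention-only transformers with $L=2\bar L+1$ layers, where $\bar L\ge1$, and at most $M=2(p+1)$ heads per layer, such that every layer satisfies
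\begin{align*}
\max_m\max\{\|\bs{Q}_m\|,\|\bs{K}_m\|\}+\sum_m\|\bs{V}_m\|\le B_\theta.
\end{align*}
As in LBL, the layers in this class need not share weights. We apply $\clip_R$ to each token after each layer and $\clip_{B_y}$ to the prediction, and call the result $\hat y_{\bth}$. Put $L_{\textsf{ICL}}(\bth):=\E(y_{n+1}-\hat y_{\bth})^2$. Let $\hat\bth\in\bs{\vartheta}$ minimize the average of this squared error over $N$ independent prompts.

\begin{thm}[Excess loss]\label{thm:excess}
Let Assumption \ref{asp:prompt} hold. Fix any $\alpha,\eta>0$ and define the random variable $\Lambda$ by \eqref{eq:lambda}. Suppose that $B_\theta,R\ge12n\bar LB^3$, where $B:=\max\{1,\alpha,\eta,B_z,B_x,B_y,B_\beta\}$. Then, with probability at least $1-\zeta$ and with an absolute implied constant,
\begin{align*}
L_{\textsf{ICL}}(\hat\bth)-\E(y_{n+1}-\bbeta^\top\bx_{n+1})^2
\le\cO\Big(B_x^2\,\E_\pi[r_n]+B_x^2B_\beta^2\,\E[\Lambda^{2\bar L}]+G_N\Big),
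\end{align*}
where
\begin{align*}
G_N:=B_y^2\sqrt{\frac{L^2MD^2\log(2+\max\{B_\theta,R,B_y\})+\log(1/\zeta)}{N}}.
\end{align*}
\end{thm}

The proof is in Appendix \ref{pf:excess}. To recover the bound of LBL, take their learning rates $\alpha^\star,\eta^\star$, so that $\E[\Lambda^{2\bar L}]$ is their $\mu^\star_{\Lambda,2}$, and use Remark \ref{rmk:mse}. Their term of order $(\Lambda^\star)^{\bar L}$ is not needed. The factor $B_\beta^2$ replaces the data-dependent constant that their $\cO$ inherits from Theorem \ref{thm:gd}. Lower bounds on $n$, $B_\theta$ and $R$ are implicit in their argument, which applies Theorem \ref{thm:mse} and needs the comparison network to run within the class.

LBL generate prompts by clipping Gaussian samples, and then use the linear model and the unconfounded query as if they held exactly. Clipping does not preserve these properties in general, which is why we state them as an assumption. For the clipped Gaussian prompts themselves we prove the bound only with an extra term, governed by the probability that clipping occurs (Remark \ref{rmk:gauss}).

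\section{Conclusion}

The main result of LBL rests on two elementary facts. The first stage perturbs a contraction by a summable amount, and two ReLU heads compute a masked linear update. Together they give the depth bound and the correct rate for every admissible pair of learning rates. Like the original results, ours concern what transformers can represent and what a global minimizer of the pretraining loss achieves. They do not address whether gradient-based training finds such a minimizer.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2023)]{bai}
Y.~Bai, F.~Chen, H.~Wang, C.~Xiong and S.~Mei.
Transformers as statisticians: Provable in-context learning with in-context algorithm selection.
\emph{NeurIPS}, 2023. arXiv:2306.04637.

\bibitem[Cheng et~al.(2024)]{cheng}
X.~Cheng, Y.~Chen and S.~Sra.
Transformers implement functional gradient descent to learn non-linear functions in context.
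\emph{ICML}, 2024.

\bibitem[Ching et~al.(2026)]{ching}
M.~Ching, I.~Popescu, N.~Smith, T.~Ma, W.~G. Underwood and R.~J. Samworth.
Efficient and minimax optimal in-context nonparametric regression with transformers.
arXiv:2601.15014, 2026.

\bibitem[Giannou et~al.(2023)]{giannou}
A.~Giannou, S.~Rajput, J.~Sohn, K.~Lee, J.~D. Lee and D.~Papailiopoulos.
Looped transformers as programmable computers.
\emph{ICML}, 2023.

\bibitem[Hansen(1982)]{hansen}
L.~P. Hansen.
Large sample properties of generalized method of moments estimators.
\emph{Econometrica}, 50(4):1029--1054, 1982.

\bibitem[Liang et~al.(2025a)]{lbl}
H.~Liang, K.~Balasubramanian and L.~Lai.
Transformers handle endogeneity in in-context linear regression.
\emph{ICLR}, 2025. arXiv:2410.01265.

\bibitem[Liang et~al.(2025b)]{dp}
H.~Liang, Y.~Jin, K.~Balasubramanian and L.~Lai.
Differentially private two-stage gradient descent for instrumental variable regression.
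arXiv:2509.22794, 2025.

\bibitem[Schmidt et~al.(2011)]{schmidt}
M.~Schmidt, N.~Le~Roux and F.~Bach.
Convergence rates of inexact proximal-gradient methods for convex optimization.
\emph{NeurIPS}, 2011. arXiv:1109.2415.

\bibitem[von Oswald et~al.(2023)]{oswald}
J.~von Oswald, E.~Niklasson, E.~Randazzo, J.~Sacramento, A.~Mordvintsev, A.~Zhmoginov and M.~Vladymyrov.
Transformers learn in-context by gradient descent.
\emph{ICML}, 2023.

\bibitem[Wang et~al.(2026)]{wang}
H.~Wang, H.~Zou, H.~Li, H.~Chi, Y.~Shi, Y.~Zhang, W.~Yang, X.~Liu and Z.~Lin.
Transformers with endogenous in-context learning: Bias characterization and mitigation.
\emph{ICLR}, 2026.

\bibitem[Xia et~al.(2024)]{xia}
E.~Xia, M.~J. Wainwright and W.~Newey.
Instrumental variables: A non-asymptotic viewpoint.
arXiv:2410.02015, 2024.

\end{thebibliography}

\appendix

\section{Proofs For Section \ref{sec:iv}}

\subsection{Proof of Theorem \ref{thm:mse}}\label{pf:mse}

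Put $\Delta:=\|\bP\bE_1\|/\sigma_{\min}(\bP\bX)$, with $\Delta:=\infty$ if $\bZ$ or $\bP\bX$ lacks full column rank.

\begin{lemma}[Noise-to-signal ratio]\label{lem:delta}
Under the hypotheses of Theorem \ref{thm:mse}, $\E[\min\{\Delta,B_\beta\}^2]\le260\,r_n$.
\end{lemma}

\begin{proof}
We may assume $n\ge q/K$, since otherwise $r_n\ge B_\beta^2$. Let $\bw:=\bs{\Sigma}_z^{-1/2}\bz$ and $\bxi:=\bw\bs{\epsilon}_2^\top$. From $\E\|\bw\|^2=q$ and $\|\bw\|^2\le B_z^2/\lambda\le1/K$ we get
\begin{align}\label{eq:moments}
\E\|\bw\|^4\le\frac qK,\qquad\E\|\bw\epsilon_1\|^2\le\frac{B_z^2\sigma_1^2}{\lambda},\qquad
\E\|\bxi\|_F^2\le qB_{\epsilon_2}^2,\qquad\E\|\bxi\|_F^4\le\frac{qB_{\epsilon_2}^4}{K}.
\end{align}
Let $\bs{S},\bar\bxi,\bs{v}$ be the sample means of $\bw\bw^\top,\bxi,\bw\epsilon_1$. Their expectations are $\bI,\bs{0},\bs{0}$. Expanding the powers and dropping the terms in which some sample occurs only once gives
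\begin{align*}
\E\|\bs{S}-\bI\|_F^2\le\frac q{Kn},\qquad\E\|\bs{v}\|^2\le\frac{B_z^2\sigma_1^2}{\lambda n},\qquad
\E\|\bar\bxi\|_F^4\le\frac{\E\|\bxi\|_F^4}{n^3}+\frac{3(\E\|\bxi\|_F^2)^2}{n^2}\le\frac{4q^2B_{\epsilon_2}^4}{n^2}.
\end{align*}
Let $\mathcal A$ be the event that $\|\bs{S}-\bI\|\le\frac12$ and $\|\bar\bxi\|\le\frac14s\sqrt\lambda$. By Markov's inequality and $n\ge qK/K_0^2$,
\begin{align*}
\mathbb P(\mathcal A^c)\le\frac{4q}{Kn}+\frac{256q^2}{K_0^2n^2}\le\frac{260q}{Kn}.
\end{align*}
On $\mathcal A$ we have $\|\bP\bE_1\|^2=n\bs{v}^\top\bs{S}^{-1}\bs{v}\le2n\|\bs{v}\|^2$, and likewise $\|\bP\bE_2\|^2\le2n\|\bar\bxi\|^2\le n\lambda s^2/8$. Also $\sigma_{\min}^2(\bZ\bTh)\ge n\lambda s^2/2$. Since $\bP\bX=\bZ\bTh+\bP\bE_2$, the triangle inequality gives $\sigma_{\min}^2(\bP\bX)\ge n\lambda s^2/8$. Thus $\Delta^2\le16\|\bs{v}\|^2/(\lambda s^2)$ on $\mathcal A$, and
\[
\E[\min\{\Delta,B_\beta\}^2]\le B_\beta^2\,\mathbb P(\mathcal A^c)+\frac{16\,\E\|\bs{v}\|^2}{\lambda s^2}\le260\,r_n.\qedhere
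\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mse}]
If $\Delta<\infty$, then $\tsls-\bbeta=(\bP\bX)^+\bP\bE_1$ has norm at most $\Delta$. Clipping projects onto a ball containing $\bbeta$, so in every case the clipped error is at most $\min\{\Delta,2B_\beta\}$. Apply Lemma \ref{lem:delta}.
\end{proof}

\section{Proofs For Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:gd}}\label{pf:gd}

\begin{proof}
Since $\bZ^\top\bX=\bZ^\top\bZ\hat\bTh$, each step \eqref{eq:gd1} multiplies $\bTh^{(t)}-\hat\bTh$ by $\bI-\eta\bZ^\top\bZ$. Hence $\bs{F}_t:=\bZ\bTh^{(t)}$ is within $\cO(\kappa^t)$ of $\bs{F}:=\bZ\hat\bTh$. By \eqref{eq:gd2}, the error $\be_t:=\bbeta^{(t)}-\tsls$ satisfies
\begin{align*}
\be_{t+1}=\big[\bI-\alpha\bs{F}_t^\top\bs{F}_t\big]\be_t+\big[\alpha\bs{F}_t^\top(\bY-\bs{F}_t\tsls)\big].
\end{align*}
With $\bs{F}$ in place of $\bs{F}_t$, the first bracket has norm $\gamma$, and the second vanishes by the normal equations for $\tsls$. Both brackets are polynomials in $\bs{F}_t$, hence Lipschitz on bounded sets. So there is a constant $c$ such that, for all $t\ge0$,
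\begin{align}\label{eq:key}
\|\be_{t+1}\|\le\gamma\|\be_t\|+c\kappa^t\big(1+\|\be_t\|\big).
\end{align}
As $\gamma\le1$, this gives $1+\|\be_{t+1}\|\le(1+c\kappa^t)(1+\|\be_t\|)$, and therefore
\begin{align*}
1+\|\be_t\|\le(1+\|\be_0\|)\exp\big(c/(1-\kappa)\big)\quad\text{for all }t.
\end{align*}
Substituting this back into \eqref{eq:key} gives $\|\be_{t+1}\|\le\gamma\|\be_t\|+C\kappa^t$, and \eqref{eq:rate} follows by induction. The sum in \eqref{eq:rate} is at most $t\Lambda^{t-1}$, and equals $(\gamma^t-\kappa^t)/(\gamma-\kappa)$ when $\gamma\ne\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:block}}\label{pf:block}

\begin{lemma}[Two heads compute a soft threshold]\label{lem:pair}
Let the score $a_{ij}$ and the threshold $u_{ij}$ be bilinear forms in $(\bh_i,\bh_j)$, and let $\bs{V}\in\R^{D\times D}$. There are two heads which, whenever all $u_{ij}\ge0$, add to each token $\bh_i$ the vector
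\begin{align*}
\sum_{j=1}^{n+1}\big(a_{ij}-\clip_{u_{ij}}(a_{ij})\big)\bs{V}\bh_j.
\end{align*}
The coefficient of $\bs{V}\bh_j$ is $a_{ij}$ if $u_{ij}=0$, and is $0$ if $u_{ij}\ge|a_{ij}|$.
\end{lemma}

\begin{proof}
Every bilinear form can be written as $\langle\bs{Q}\bh_i,\bs{K}\bh_j\rangle$ with $\bs{K}=\bI$. Take the forms $\pm a_{ij}-u_{ij}$ with the value matrices $\pm(n+1)\bs{V}$, and use $\sigma(a-u)-\sigma(-a-u)=a-\clip_u(a)$ for $u\ge0$.
\end{proof}

Each line of the following table specifies one such pair of heads. A subscript $i$ or $j$ shows the token from which an entry is read, and $y_j$ means the $y$-coordinate of token $j$. Missing factors are supplied by the constant coordinate $1$, so all scores and thresholds are bilinear and all values are linear. Each value is placed in the target coordinates, with zeros elsewhere.
\begin{center}
\begin{tabular}{lllll}
\toprule
Pair & Score $a_{ij}$ & Threshold $u_{ij}$ & Value & Target\\
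\midrule
(a$_k$) & $\bz_i^\top(\bTh_{:,k})_j-\hat x_{ik}$ & $0$ & $1/(n+1)$ & $\hat x_k$\\
(b$_k$) & $x_{jk}-\bz_j^\top(\bTh_{:,k})_i$ & $\tau(1-\chi_j)$ & $\eta\bz_j$ & $\bTh_{:,k}$\\
(c) & $y_j-\hat\bx_j^\top\bbeta_i$ & $\tau(1-\chi_j)$ & $\alpha\hat\bx_j$ & $\bbeta$\\
(d) & $\bx_i^\top\bbeta_j$ & $0$ & $1/(n+1)$ & $y$\\
(e) & $\bz_i^\top\bz_j$ & $\tau(2-\chi_i-\chi_j)$ & $\eta(\bx_j-\hat\bx_j)$ & $\hat\bx$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}[Proof of Theorem \ref{thm:block}]
The first layer consists of (a$_1$),\,\dots,\,(a$_p$). It replaces each $\hat\bx_i$ by $\bTh^{(t)\top}\bz_i$. The second layer consists of (b$_1$),\,\dots,\,(b$_p$) and (c). Its thresholds vanish for $j\le n$, and by \eqref{eq:tau} they remove the term $j=n+1$. In every token it therefore adds
\begin{align*}
\eta\sum_{j\le n}\bz_j\big(x_{jk}-\bz_j^\top\bTh^{(t)}_{:,k}\big)\ \text{ to }\bTh^{(t)}_{:,k},
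\qquad
\alpha\sum_{j\le n}\bTh^{(t)\top}\bz_j\big(y_j-\bz_j^\top\bTh^{(t)}\bbeta^{(t)}\big)\ \text{ to }\bbeta^{(t)}.
\end{align*}
These are the updates \eqref{eq:gd}.
\end{proof}

\subsection{Proof of Corollary \ref{coro:loop}}\label{pf:loop}

\begin{proof}
Both sequences of iterates are bounded by Appendix \ref{pf:gd}, so one $\tau$ satisfies \eqref{eq:tau} for all $t$. After $\bar L$ loops, the pair (d) writes $\bx_{n+1}^\top\bbeta^{(\bar L)}$ into the $y$-coordinate of the query. Since $t\Lambda^{t/2}$ is bounded, Theorem \ref{thm:gd} gives $\|\bbeta^{(t)}-\tsls\|\le C'\Lambda^{t/2}$ for some $C'\ge1$. This is at most $\varepsilon$ at $t=\bar L$, and Cauchy--Schwarz gives the bound.

For the last claim, take $\tau\ge\max_i\|\bz_i\|^2$, and let $\hat\bX$ have rows $\hat\bx_1,\dots,\hat\bx_n$. The pair (e) leaves $\hat\bx_{n+1}=\bs{0}$ and performs
\begin{align}\label{eq:fit}
\hat\bX\ \mapsto\ \hat\bX+\eta\bZ\bZ^\top(\bX-\hat\bX).
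\end{align}
This is \eqref{eq:gd1} multiplied by $\bZ$. A layer consisting of (e) and (c) therefore maintains $\hat\bX=\bZ\bTh^{(t)}$ and performs \eqref{eq:gd2}. It does not use the $\bTh$-coordinates, which can be deleted.
\end{proof}

\begin{rmk}[One transformer for many prompts]
Fix $n,p,q,\alpha,\eta$ and $\Lambda_0\in(0,1)$. Consider all inputs with $\Lambda\le\Lambda_0$ whose entries obey a common bound. They satisfy $\sigma_{\min}^2(\bZ)\ge(1-\Lambda_0)/\eta$ and $\sigma_{\min}^2(\bZ\hat\bTh)\ge(1-\Lambda_0)/\alpha$, so $\hat\bTh$ and $\tsls$ are uniformly bounded. With $\Lambda_0$ in place of $\Lambda$, the constants $c,C,C',\tau$ above can then be chosen uniformly. A single transformer thus serves all these inputs.
\end{rmk}

\subsection{Proof of Theorem \ref{thm:excess}}\label{pf:excess}

Like LBL, we use the following general bound for empirical risk minimization over transformers. It is the only result that we quote.

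\begin{lemma}[{\citealp[Theorem 20]{bai}}]\label{lem:bai}
For $N$ i.i.d.\ prompts with labels bounded by $B_y$, the minimizer $\hat\bth$ of Section \ref{sec:pre} satisfies $L_{\textsf{ICL}}(\hat\bth)\le\inf_{\bth\in\bs{\vartheta}}L_{\textsf{ICL}}(\bth)+\cO(G_N)$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:excess}]
Write $f:=\bbeta^\top\bx_{n+1}$. As $f$ is the conditional mean of $y_{n+1}$, the excess loss of a fixed $\bth$ equals $\E(\hat y_{\bth}-f)^2$, and $|f|\le\min\{B_y,B_xB_\beta\}$ almost surely. By Lemmas \ref{lem:delta} and \ref{lem:bai}, it suffices to find $\bth\in\bs{\vartheta}$ with
\begin{align}\label{eq:pointwise}
|\hat y_{\bth}-f|\le8B_x\big(\min\{\Delta,B_\beta\}+B_\beta\Lambda^{\bar L}\big)\quad\text{almost surely}.
\end{align}

\noindent\textbf{1) The network.} Let $\ell:=2\lfloor\bar L/2\rfloor$, except that $\ell:=1$ if $\bar L=1$. We use the following layers, padded with zero layers to depth $2\bar L+1$.
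\begin{itemize}[noitemsep]
\item First, $\ell$ copies of (e), with $\tau=B_z^2$.
\item Next, $\bar L$ copies of (c), with the score changed to $y_j-\bx_j^\top\bbeta_i$ and the threshold to $0$.
\item Last, one layer containing (d) and a second copy of (d) with threshold $B_xB_\beta$ and negated value.
\end{itemize}
The last layer has $4\le M$ heads. In each layer, the matrices from Lemma \ref{lem:pair} satisfy $\|\bs{Q}_m\|,\|\bs{K}_m\|\le5B^2$ and $\sum_m\|\bs{V}_m\|\le6nB$. Hence $\bth\in\bs{\vartheta}$.

Ignore $\clip_R$ for the moment. By \eqref{eq:fit}, the first group of layers produces $\hat\bx_{n+1}=\bs{0}$ and $\hat\bX=\bW\bX$, where $\bW:=\bI-(\bI-\eta\bZ\bZ^\top)^\ell$. The second group runs GD for GMM with weight $\bW$ in the $\bbeta$-coordinates:
\begin{align}\label{eq:gmm}
\bb_0=\bs{0},\qquad\bb_{k+1}=\bT\bb_k+\alpha\bX^\top\bW\bY,\qquad\bT:=\bI-\alpha\bX^\top\bW\bX.
\end{align}
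The last layer outputs $\clip_{B_xB_\beta}(\bx_{n+1}^\top\bb_{\bar L})$.

\smallskip
\noindent\textbf{2) The case $\Lambda^{\bar L}>1/4$.} The map $\clip_R$ only rescales tokens. So before the last layer, the query has $y$-coordinate zero and every constant coordinate lies in $(0,1]$. The last layer then writes an average of numbers of size at most $B_xB_\beta$. Thus $|\hat y_{\bth}|\le B_xB_\beta$ on every prompt, which proves \eqref{eq:pointwise} in this case.

\smallskip
\noindent\textbf{3) The case $\Lambda^{\bar L}\le1/4$.} The matrix $\bW$ vanishes on the orthogonal complement of the column space of $\bZ$. On that column space its eigenvalues are within $\Lambda^\ell$ of $1$. Since $\ell\ge\bar L/2$,
\begin{align}\label{eq:W}
\tfrac12\bP\preceq(1-\Lambda^\ell)\bP\preceq\bW\preceq(1+\Lambda^\ell)\bP\preceq\tfrac32\bP.
\end{align}
If $\ell$ is even, then also $\bW\preceq\bP$, so the spectrum of $\alpha\bX^\top\bW\bX$ lies in $[(1-\Lambda^\ell)(1-\Lambda),\,1+\Lambda]$. Using $\ell(1-\Lambda)\Lambda^{\ell-1}\le1-\Lambda^\ell\le1$ and $\bar L\le\ell+1$, we obtain
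\begin{align*}
\|\bT\|\le\Lambda+(1-\Lambda)\Lambda^\ell\le\Lambda(1+1/\ell),\qquad\text{so}\qquad\|\bT\|^{\bar L}\le4\Lambda^{\bar L}\le1.
\end{align*}
The last bound also holds if $\ell=\bar L=1$, because then $\|\bT\|\le\gamma+\kappa(1+\gamma)\le3\Lambda$.

In particular $\|\bT\|\le1$, so $\|\bb_k\|\le2n\bar LB^3$ for $k\le\bar L$. Also $\|\hat\bx_i\|\le2\|\bX\|\le2\sqrt nB$ in every layer. All tokens therefore have norm at most $12n\bar LB^3\le R$, and $\clip_R$ has no effect.

Substituting $\bY=\bX\bbeta+\bE_1$ in \eqref{eq:gmm} and summing the geometric series gives
\begin{align*}
\bb_{\bar L}-\bbeta=-\bT^{\bar L}\bbeta+(\bI-\bT^{\bar L})\,(\bW^{1/2}\bX)^+\bW^{1/2}\bE_1.
\end{align*}
By \eqref{eq:W}, $\|(\bW^{1/2}\bX)^+\bW^{1/2}\bE_1\|\le\sqrt3\,\Delta$. Hence $\|\bb_{\bar L}-\bbeta\|\le4B_\beta\Lambda^{\bar L}+4\Delta$. Both output clippings project onto intervals containing $f$, so
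\begin{align*}
|\hat y_{\bth}-f|\le B_x\min\big\{2B_\beta,\ 4B_\beta\Lambda^{\bar L}+4\Delta\big\}.
\end{align*}
This implies \eqref{eq:pointwise}.
\end{proof}

\begin{rmk}[Clipped Gaussian prompts]\label{rmk:gauss}
In the generator of LBL, $\bz$ is centered Gaussian and independent of the centered Gaussian noise. The query label has its own independent centered Gaussian noise $\epsilon$, with $\E[\epsilon^2]\le\tilde\sigma_\epsilon^2$. All samples are then clipped at $B_z,B_x,B_y$. Let $\delta$ be the probability that this changes some sample. Define $r_n$ from the unclipped model with $B_{\epsilon_2}^4:=\E\|\bs{\epsilon}_2\|^4$. Suppose that every task has $\|\bbeta\|\le B_\beta$, $\operatorname{tr}\bs{\Sigma}_z\le B_z^2$ and $n\ge qK/K_0^2$. Then the conclusion of Theorem \ref{thm:excess} holds with the additional term
\begin{align*}
\cO\big(B_xB_\beta(B_xB_\beta+B_y+\tilde\sigma_\epsilon)\sqrt\delta\big).
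\end{align*}

To see this, note that the unclipped samples satisfy \eqref{eq:moments}, because $\E\|\bw\|^4\le3q^2$ and $q\le B_z^2/\lambda=1/(6K)$. Lemma \ref{lem:delta} uses boundedness only through \eqref{eq:moments}, so it applies to them. Given that the unclipped $|\bbeta^\top\bx_{n+1}|$ exceeds $B_y$, the label is clipped with probability at least $1/2$. Hence, outside an event of probability at most $3\delta$, no sample is clipped, $|f|\le B_y$, and \eqref{eq:pointwise} holds. The bound $|\hat y_{\bth}-f|\le2B_xB_\beta$ holds always. Since $\E[(\hat y_{\bth}-f)\epsilon]=0$, the excess loss of $\bth$ equals
\begin{align*}
\E(\hat y_{\bth}-f)^2-2\,\E\big[(\hat y_{\bth}-f)(y_{n+1}-f-\epsilon)\big].
\end{align*}
The exceptional event adds at most $12B_x^2B_\beta^2\delta$ to the first term. The factor $y_{n+1}-f-\epsilon$ vanishes unless clipping occurs. By Cauchy--Schwarz, the second term is therefore at most $4B_xB_\beta(B_y+B_xB_\beta+\tilde\sigma_\epsilon)\sqrt\delta$ in absolute value.
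\end{rmk}

\end{document}
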